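# A Few Random Bits Suffice for the Non-stationary Stochastic Bandit Problem

Claude

*Autonomous unpublished manuscript*

### Abstract

When mean rewards vary over time, a deterministic player cannot identify the best of $K$ arms, even if that arm leads by $\Delta$ at every step. Allesiardo, Féraud and Maillard showed that randomly shuffling the arms removes this obstacle. We determine how much randomness is needed. Every non-adaptive schedule with polynomial sample complexity needs about $2\log_2(1/\Delta)$ random bits. For adaptive players who know $\Delta$, this dependence disappears: the optimal failure probability with $b$ bits is exactly $2^{-b}$, for every $K$ and every $\Delta\le1/2$. If the gap holds at every step, $\lceil\log_2(3K/\delta)\rceil$ bits give failure probability $\delta$ with the nearly optimal sample complexity $K\Delta^{-2-o(1)}\log(K/\delta)$. An unknown gap costs at most $2\log_2\log_2(2/\Delta)+O(1)$ more bits. For constant gaps and fixed $K$, we also determine the minimax regret with $b$ bits, up to a factor $T^{o(1)}$. The main idea is that an adversary who misleads the player under one random seed must reveal, under the other seeds, what she would have observed.

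## 1 Introduction

In the multi-armed bandit problem, a player repeatedly chooses one of $K$ arms and observes only the reward of that arm. She is usually judged by her *sample complexity*, the number of pulls she needs to find the best arm, or by her *regret*, the reward she loses by not always playing it. When rewards are non-stationary she also needs randomness that is hidden from the environment. This paper studies that third resource.

In the **stochastic** problem, each arm has a fixed distribution and randomness is unnecessary. The deterministic algorithm SUCCESSIVE ELIMINATION [5] nearly matches the lower bound $\Omega(K\Delta^{-2}\log(1/\delta))$ on the sample complexity [10].

In the **adversarial** problem, deterministic players have linear regret. EXP3 [3] avoids this by making a random draw at every step. So do the identification algorithms of Abbasi-Yadkori et al. [1] and their extensions to linear bandits [11, 16].

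The **non-stationary stochastic** problem of Allesiardo, Féraud and Maillard [2] lets the means vary while one arm keeps a lead. They showed that SUCCESSIVE ELIMINATION fails there, and that their algorithm SER3, which reshuffles the arms in every round, restores the stationary guarantees. Later work obtained optimal regret for constant gaps [18] and adapted to an unknown number of switches of the best arm [15]. These algorithms also keep drawing fresh random bits.

**Saving random bits** is a classical subject for samplers [4, 14, 17]. A union bound over rounded reward sequences, as in Newman's theorem [12], reduces the randomness of best arm identification to $O(\log(K/(\delta\Delta)))$ bits. To our knowledge, this is the best order previously available. The dependence on $\Delta$ looks unavoidable, since averaging samplers with accuracy $\Delta$ must pay $2\log_2(1/\Delta)$ bits, the entropy loss of Radhakrishnan and Ta-Shma [14].

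**Our contribution.** We first show that essentially this price is paid by every non-adaptive schedule, whatever estimator it uses (Theorem 1). We then show that adaptivity removes it completely. For every $m$, we construct $m$ deterministic strategies such that no reward sequence with mean gap $\Delta$ misleads more than *one* of them (Theorem 2). Hence two coin flips identify the best arm with probability arbitrarily close to $3/4$, however small the gap and however many the arms.

That construction uses very many samples. Our second result is an algorithm for two arms, ECHO, for which at most *two* strategies are misled and whose sample complexity is optimal up to a factor $\Delta^{-o(1)}$ (Theorem 3). From it we recover the sample complexity of SER3 under a uniform gap, and its regret under constant gaps, up to subpolynomial factors.

Several ingredients are classical: set systems with small intersections [13], list decoding of the Hadamard code [7], and list recovery [8]. Our chains of indistinguishable instances are related to those of distributed computing [6] and to the one-inclusion graph [9]. The new idea is to let runs with different seeds communicate through the adversary.

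Section 2 gives the setting. Section 3 treats a known gap, and Section 4 treats an unknown gap and the regret.

## 2 Setting

**The problem.** Before the game, an adversary chooses the laws of independent vectors $y(1),y(2),\ldots\in[0,1]^K$, with $K\ge2$ and means $\mu_k(t)$. At time $t$, the player chooses $k_t$ and observes $y_{k_t}(t)$. An instance is *deterministic* if $y=\mu$. We write $k^*$ for the best arm and $\Delta_k(t)=\mu_{k^*}(t)-\mu_k(t)$. For $\Delta\in(0,1]$ we consider three increasingly strong assumptions, each required for all $k\ne k^*$.

**Assumption 1** (Mean gap). *For a known $t_0$ and every multiple $t\ge t_0$ of $K$, $\sum_{s\le t}\Delta_k(s)\ge\Delta t$.*

**Assumption 2** (Uniform gap). *For every $t$, $\Delta_k(t)\ge\Delta$.*

**Assumption 3** (Constant gaps). *For every $t$, $\Delta_k(t)=\Delta_k\ge\Delta$.*

Assumption 1 follows from the hypothesis of [2], applied to the schedule that eliminates no arm. Assumption 3 is the stochastically constrained model of [18]. Even there, the common level of the means may change arbitrarily at every step.

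**The notion of randomness complexity.** An algorithm with $m$ *seeds* consists of $m$ deterministic, Borel measurable strategies. One of them is drawn uniformly, independently of the rewards. Using $b$ bits means $m=2^b$. The adversary knows all the strategies but not the draw. Since deterministic instances are allowed, the player cannot rely on extracting randomness from the rewards.

An algorithm is *non-adaptive* if, until it stops, its arm at time $t$ depends only on $t$ and the seed. Its stopping time and recommendation are unrestricted.

**The notions of sample complexity and regret.** An algorithm has sample complexity $n$ at level $\delta\in(0,1/2)$ if, with probability at least $1-\delta$, it stops within $n$ pulls and returns $k^*$. Its regret is $\mathrm{Reg}(T)=\sum_{t\le T}\Delta_{k_t}(t)$.

Throughout, we write
$$\psi(\Delta)=\exp\big(C(\log\log(16/\Delta))^2\big)=\Delta^{-o(1)},$$
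where the absolute constant $C$ may change between occurrences.

## 3 Best Arm Identification with a Known Gap

### 3.1 An algorithm that listens to the other seeds

We describe ECHO (Algorithm 1) for two arms and $m\ge2$ seeds.

**The adversary as a channel.** Consider a block of $q$ steps and a balanced pattern $\chi\in\{-1,+1\}^q$. Suppose that a seed plays arm 2 when $\chi(t)=+1$ and arm 1 otherwise. Then
$$\frac1q\sum_t\chi(t)y_{k_t}(t)=\frac1q\sum_t\chi(t)y_1(t)+\frac1q\sum_{t:\chi(t)=1}\big(y_2(t)-y_1(t)\big).\tag{1}$$
The sign of the last term indicates the best arm. To mislead this seed, the adversary must therefore correlate $y_1$ with $\chi$. We call $\chi$ *loud* in the block if $|\frac1q\sum_t\chi(t)y_1(t)|\ge\Delta/4$.

A seed that plays arm 1 throughout the block sees which patterns are loud. If patterns encode past observations, then misleading one seed transmits its observations to the others. Only one seed is actually run, but the adversary has to attack all of them with the same rewards.

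The adversary can also forge messages, although Parseval's identity limits their number. The first rounds of the algorithm ensure that misleading three seeds would require too many forgeries.

**Parameters.** Let $Q=\lceil2/\Delta\rceil$ and $L=\lceil16/\Delta^2\rceil$. For an integer $\ell\ge1$, let $a=2\ell+4$, let $q$ be the least power of two with $q\ge24aL$, and let $N=4a^2L\log_2q$. Fix the least $\ell$ such that
$$N(3/4)^\ell\le1/4.\tag{2}$$
Then $\ell=O(\log(2/\Delta))$. Put $R=\lceil\log_2(\ell+1)\rceil$ and
$$\lambda_0=\lceil\log_2m\rceil,\qquad\lambda_{r+1}=\big(1+6a^2\lceil\log_2(Q+1)\rceil\big)\lambda_r.$$
There are rounds $r=0,\ldots,R$, and round $r$ consists of $6a^2\lambda_r$ blocks of $q$ steps. A seed enters round $r$ with a *label of level $r$*. This is a string of $\lambda_r$ bits containing the seed and its earlier records.

**The codes.** The patterns are Walsh functions, the rows of the $q\times q$ Sylvester–Hadamard matrix. The following objects are fixed in advance for each $\lambda=\lambda_r$, and the adversary knows them.

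**Lemma 1.** *For every $\lambda\ge1$, there are sets $S_u\subset[6a^2\lambda]$, indexed by $u\in\{0,1\}^\lambda$, and non-constant Walsh functions $\chi_{u,c}$, for $c\in S_u$, such that:*

*(i) $|S_u|=a\lambda$, and $|S_u\cap S_v|<\lambda$ whenever $u\ne v$;*

*(ii) for any lists $Z_c$ of at most $L$ functions each, fewer than $N$ labels $u$ satisfy $\chi_{u,c}\in Z_c$ for at least $\lambda$ blocks $c\in S_u$.*

---

**Algorithm 1** ECHO

**input:** gap $\Delta$, seed $j\in[m]$

1. Let $u$ be the binary encoding of the seed.
2. **Marking rounds** $r=0,\ldots,R-1$. Throughout block $c$, play arm 2 if $c\in S_u$ and arm 1 otherwise, and record $\lfloor Q\times\text{average reward}\rfloor$. At the end of each round, append its records to $u$.
3. **Broadcast round** $R$. In each block $c\notin S_u$, play arm 1. In each block $c\in S_u$, play the pattern $\chi_{u,c}$, and vote for arm 2 if (1) is positive and for arm 1 otherwise.
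4. Let the *guess* be an arm with the most votes.

**output:** an arm maximizing the score (3)

---

**Tables and chains.** A *table* specifies a winning arm and, for each arm and each marking block, an entry in $\{0,\ldots,Q\}$. A block is *faulty* if the winner's entry is not strictly the largest. We require fewer than $\lambda_r$ faulty blocks in round $r$. By using its entries as records, a table determines the labels of all $m$ seeds.

A *chain* of length $d$ is a sequence
$$u_0,\ z_1,\ u_1,\ z_2,\ \ldots,\ z_d,\ u_d$$
in which $u_{i-1}$ and $u_i$ are the labels of two different seeds on the table $z_i$, and consecutive tables have different winners. All the labels have the same level, which is $R$ unless stated otherwise. Thus the seed with label $u_i$ cannot distinguish $z_i$ from $z_{i+1}$.

Let $\mathcal N_d(u,k)$ be the set of last labels of chains of length $d$ that start at $u$ and whose first table has winner $k$.

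**The scores.** Let $\pi_u(v)$ be the number of broadcast blocks $c\in S_v\setminus S_u$ in which $\chi_{v,c}$ is loud. The seed with label $u$ can compute this number. With $\max\emptyset=0$, define
$$w_{u,k}(v)=\max\big\{(3/4)^d:\ 1\le d\le\ell,\ v\in\mathcal N_d(u,k),\ \pi_u(v)\ge(\ell+1-d)\lambda_R\big\},$$
$$\mathrm{score}(u,k)=\mathbf 1\{\text{the guess is }k\}+\sum_vw_{u,k}(v).\tag{3}$$

### 3.2 Analysis

All proofs are in the appendix. We begin with the cost of shuffling.

**Theorem 1.** *Let $\delta<1/8$ and $T\le\infty$. If a non-adaptive algorithm with $m$ seeds has sample complexity $T$ at level $\delta$ on all deterministic instances satisfying Assumption 2, then*
$$m\ge\frac1{8\delta}\left\lfloor\max\left\{\frac1\Delta-1,\ \frac{(1/\Delta-1)^2}{2\log(16T)}\right\}\right\rfloor.$$

For $T$ polynomial in $1/\Delta$, this means $\log_2(1/\delta)+(2-o(1))\log_2(1/\Delta)$ bits. The bound applies to SER3 on two arms, whichever generator produces its shuffles. The next theorem gives the exact answer for adaptive algorithms.

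**Theorem 2.** *Let $m\ge2$.*

*(i) For all $K,\Delta,t_0$ and $\eta>0$, there is an algorithm with $m$ seeds that stops at a fixed time and has the following property. Under Assumption 1, with probability at least $1-\eta$ over the rewards, at most one seed returns a wrong arm. On deterministic instances this holds with certainty.*

*(ii) If $\Delta\le1/2$, every algorithm with $m$ seeds fails with probability at least $1/m$ on some deterministic instance satisfying Assumption 3.*

Thus the infimum of the achievable failure probabilities with $b$ bits is $2^{-b}$. In particular, $\lceil\log_2(1/\delta)\rceil$ bits are necessary and $\lfloor\log_2(1/\delta)\rfloor+1$ bits suffice.

Under a uniform gap, allowing one more seed to fail makes the sample complexity nearly optimal.

**Theorem 3.** *Let $K=2$. ECHO uses a fixed number of pulls, at most $\psi(\Delta)\Delta^{-2}\log m$. Under Assumption 2, with probability at least $1-1/m$ over the rewards, at most two seeds return the wrong arm. Its failure probability is therefore at most $3/m$.*

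**Corollary 1.** *Under Assumption 2, an algorithm using $\lceil\log_2(3K/\delta)\rceil$ random bits has sample complexity at level $\delta$ at most*
$$\psi(\Delta)\,\frac K{\Delta^2}\log\frac K\delta.$$

**Remark 1.** Theorems 2 and 3 bound the *number* of bad seeds, so the seed need not be entirely secret. If the adversary knows all but $b$ of its bits, ECHO fails with probability at most $2^{1-b}+1/m$.

Corollary 1 cannot be extended to Assumption 1. With a fixed number of seeds, the exponent of $1/\Delta$ must then grow as $\delta$ decreases.

**Proposition 1.** *Let $K=2$, let $s\ge1$ be an integer, and suppose that $\Lambda=\lfloor2^{-m-1}/\Delta\rfloor\ge2$. Under Assumption 1, every algorithm with $m$ seeds has worst-case sample complexity greater than $\Lambda^s$ at any level $\delta<2^{-s-1}$.*

## 4 Successive Elimination with an Unknown Gap

**A one-sided test.** Let $\mathrm{TEST}_\epsilon(k,k')$ run ECHO with gap $\epsilon/4$ on the rewards $y_k/2$ and $y_{k'}/2+\epsilon/4$. It *passes* if ECHO returns $k$. We say that it *errs* in either of two cases:

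- it passes although $\mu_k(t)\le\mu_{k'}(t)$ throughout the test;
- it does not pass although $\mu_k(t)\ge\mu_{k'}(t)+\epsilon$ throughout the test.

In both cases the transformed rewards have a uniform gap $\epsilon/4$. By Theorem 3, the test errs with probability at most $3/m$.

**Algorithm.** Phase $i$ has accuracy $\epsilon_i=2^{-i}$ and consists of $2K$ slots, each as long as one test. Unused slots are spent playing the current champion $c$, so that the timetable does not depend on the seed.

---

**Algorithm 2** SUCCESSIVE ELIMINATION WITH ECHOES

Start with $A=[K]$. For $i=1,2,\ldots$, while $|A|>1$:

1. Set $c=\min A$.
2. In slot $k=1,\ldots,K$: if $k\in A\setminus\{c\}$, run $\mathrm{TEST}_{\epsilon_i}(k,c)$, and set $c=k$ if it passes.
3. In slot $K+k$, for $k=1,\ldots,K$: if $k\in A\setminus\{c\}$, run $\mathrm{TEST}_{\epsilon_i}(c,k)$, and remove $k$ from $A$ if it passes.

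**output:** the remaining arm

---

**Performance analysis.** For identification, the player reads bits from a single random tape as she needs them.

**Theorem 4.** *Let all tests of phase $i$ use the first $\lceil\log_2(15Ki^2/\delta)\rceil$ bits of the tape as their seed. Under Assumption 2, with probability at least $1-\delta$, Algorithm 2 returns $k^*$ within $\psi(\Delta)K\Delta^{-2}\log(K/\delta)$ pulls, and the number of bits it reads is at most*
$$\log_2(K/\delta)+2\log_2\log_2(2/\Delta)+5.$$

Some growth with $1/\Delta$ is unavoidable when the gap is unknown.

**Proposition 2.** *Let $K=2$ and $\delta<1/2$. No algorithm with finitely many seeds stops and returns $k^*$ with probability at least $1-\delta$ on all deterministic instances with a positive constant gap.*

For the regret, the player keeps playing the remaining arm until time $T$.

**Corollary 2.** *Let all phases use the same seed in $[m]$, with $m\ge2$. Under Assumption 3,*
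$$\mathbb E[\mathrm{Reg}(T)]\le\min\left\{\psi(\Delta)\frac{K\log m}\Delta,\ \psi(1/T)\sqrt{KT\log m}\right\}+\frac{24K^2T}m.$$
*Conversely, every algorithm with $m$ seeds has $\mathbb E[\mathrm{Reg}(T)]\ge T/(4m)$ on some instance with constant gaps.*

**Remark 2.** Fix $K$ and $\eta>0$. For $2^b\le T^{1/2-\eta}$, the minimax regret with $b$ bits is thus $\Theta(T2^{-b})$. Regret of order $\sqrt T$ is unavoidable [3], and $(1/2+o(1))\log_2T$ bits are necessary and sufficient for regret $T^{1/2+o(1)}$.

## 5 Conclusion

Non-stationary best arm identification requires randomization, but with a known gap the amount required depends only on the confidence level. Under a uniform gap, $\log_2K+O(1)$ further bits give nearly optimal sample complexity.

These results are information-theoretic. The constants are large, the codes come from the probabilistic method, and we compute the scores by exhaustive search. We leave open whether the scores can be computed efficiently, and whether the factor $\psi$ and the term $\log_2K$ can be removed. We also do not know whether the rate $T2^{-b}$ holds for fully adversarial rewards.

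## A Technical results

We use two standard bounds.

- Hoeffding's inequality: a sum of $n$ independent variables in $[-1,1]$ falls below its mean by $x$ or more with probability at most $e^{-x^2/(2n)}$.
- Among $n$ independent events, each of probability at most $p$, at least $\lambda$ occur with probability at most

$$\binom n\lambda p^\lambda\le(enp/\lambda)^\lambda.\tag{4}$$

In the lower bounds, a seed that has stopped is regarded as playing arm 1 from then on.

### A.1 Proof of Lemma 1

Split $[6a^2\lambda]$ into $a\lambda$ groups of size $6a$, and consider sets with one element in each group. By (4), a uniformly random such set meets a given one in at least $\lambda$ elements with probability at most $(e/6)^\lambda<2^{-\lambda}$. We can therefore choose $2^\lambda$ sets greedily so that (i) holds.

Now draw the $\chi_{u,c}$ independently and uniformly among the $q-1$ non-constant Walsh functions. It suffices to consider lists of size exactly $L$, and there are at most $q^{6a^2\lambda L}$ systems of such lists. Fix one. By (4), each label has at least $\lambda$ matches with probability at most $(eaL/(q-1))^\lambda\le8^{-\lambda}$, independently of the other labels. So (ii) fails with probability at most
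$$q^{6a^2\lambda L}\,2^{\lambda N}\,8^{-\lambda N}=2^{-\lambda N/2}<1.\qquad\square$$

### A.2 Proof of Theorem 1

Let $h$ be the minimum of $m$ and the integer part in the statement. Let $e_j(t)$ be $1$ if seed $j$ is scheduled to play arm 1 at time $t$, $-1$ if it is scheduled to play arm 2, and $0$ otherwise. Draw independent uniform signs $\theta,\sigma_1,\ldots,\sigma_h$, and set
$$X_t=\sum_{j\le h}\sigma_je_j(t),\qquad y_1(t)=\tfrac12+\tfrac\Delta2(X_t+\theta),\qquad y_2(t)=\tfrac12+\tfrac\Delta2(X_t-\theta).$$
All other arms pay $0$. Extend the strategies arbitrarily to observations outside $[0,1]$.

Call the signs *valid* if $|X_t|\le1/\Delta-1$ for all $t\le T$. Valid signs define, up to time $T$, a deterministic instance satisfying Assumption 2, whose best arm is determined by $\theta$. If $h\le1/\Delta-1$, all signs are valid. Otherwise, they are invalid with probability at most $2Te^{-(1/\Delta-1)^2/(2h)}\le1/8$.

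The observations of a seed $j\le h$ depend on $(\theta,\sigma_j)$ only through $\theta+\sigma_j$. This sum is zero with probability $1/2$, and on that event $\theta$ is uniform and independent of the observations. So seed $j$ fails with probability at least $1/4$, and it fails on valid signs with probability at least $1/8$.

Some valid instance therefore makes at least $h/8$ seeds fail, which gives $h\le8\delta m$. Since $\delta<1/8$, we have $h<m$, so $h$ equals the integer part in the statement. $\square$

### A.3 Short chains do not close

The following lemma is used for both Theorems 2 and 3. It applies to any number of arms and to any marking rounds in which the arm played in each block depends only on the label held at the start of the round.

Call a round *$D$-isolating* if it has the following property. Take two tables with different winners, a label $u$, and at most $D$ labels different from $u$. Then the round has a block, faulty in neither table, in which $u$ plays one of the two winners and all the other chosen labels play the other winner.

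**Lemma 2.** *If rounds $0,\ldots,r-1$ are $D$-isolating, then every chain of level $r$ and length $1\le d\le\min\{D,2^{r+1}-1\}$ has $u_0\ne u_d$.*

*Proof.* If $d=1$, the two labels contain different seeds. This settles $r=0$, and we proceed by induction on $r$.

Suppose that $d\ge2$ and $u_0=u_d$, and put $i=\lfloor d/2\rfloor$. Let $u_h^-$ be the truncation of $u_h$ to level $r-1$. These truncations form a chain with the same tables. Every index $h\le d-1$ is within distance $\lfloor d/2\rfloor\le2^r-1$ of $i$. By induction, and since $u_d=u_0$, we have $u_i^-\ne u_h^-$ for all $h\ne i$.

Round $r-1$ therefore has a block, faulty in neither $z_i$ nor $z_{i+1}$, in which $u_i^-$ plays an arm $\beta$ and all other $u_h^-$ play an arm $\alpha$. Here $\alpha$ and $\beta$ are the winners of $z_i$ and $z_{i+1}$, in some order.

For $h\ne i$, the record of this block in $u_h$ equals the $\alpha$-entry of each table adjacent to $u_h$. Since $u_0=u_d$, the tables $z_i,\ldots,z_1,z_d,\ldots,z_{i+1}$ all have the same $\alpha$-entry. The record in $u_i$ shows that $z_i$ and $z_{i+1}$ also have the same $\beta$-entry. But $\alpha$ is strictly better than $\beta$ in one of these two tables and strictly worse in the other, a contradiction. $\square$

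### A.4 Proof of Theorem 2

The proof of (i) has three steps. The first bounds the length of chains, the second defines the recommendation, and the third turns a mean gap into a gap in every block. In this proof, tables have $K$ arms and no faulty blocks.

**Step 1. Chains have bounded length.** Let $Q=\lceil2/\Delta\rceil$ and choose $R$ with $2^{R+1}>Q+2$. Use marking rounds $0,\ldots,R$, where round $r$ has one block for every map $f$ from the finite set of labels of level $r$ to $[K]$. In that block, label $u$ plays $f(u)$. These rounds are $D$-isolating for every $D$.

Suppose that there is a chain of level $R+1$ and length $Q+2$. By Lemma 2, the truncations of its labels to level $R$ are pairwise distinct. So round $R$ has a block in which, for every $i\ge1$, the truncation of $u_i$ plays the winner of $z_i$.

In this block, $z_i$ and $z_{i+1}$ have the same entry for the winner of $z_i$. The winner of $z_{i+1}$ is a different arm and has a strictly larger entry. The maximal entries of $z_1,\ldots,z_{Q+2}$ are thus strictly increasing in $\{0,\ldots,Q\}$, which is impossible.

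**Step 2. At most one seed errs.** For each final label $u$ that arises from a table, fix a longest chain of level $R+1$ starting at $u$. Its length $d(u)$ is finite by Step 1, and positive because $m\ge2$. The seed returns the winner of the first table of this chain. On other labels it returns any arm.

Suppose that two seeds, with labels $u$ and $v$, both err on a table $z$. The chain fixed for $v$ starts with a winner different from that of $z$. Prepending $u,z$ to it gives a chain starting at $u$, so $d(u)\ge d(v)+1$. By symmetry $d(v)\ge d(u)+1$, a contradiction.

**Step 3. Choosing the blocks.** The total number $n$ of blocks depends only on $K$, $m$ and $Q$. Let block $i$ be the time interval $(s_{i-1},s_i]$, where $s_0=0$, the $s_i$ are multiples of $K$, $s_1\ge t_0$, and $s_i\ge4s_{i-1}/\Delta$. For $k\ne k^*$, Assumption 1 gives
$$\sum_{s_{i-1}<t\le s_i}\Delta_k(t)\ge\Delta s_i-s_{i-1}\ge\tfrac34\Delta(s_i-s_{i-1}).$$
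Every block has length at least $s_1$. So, with probability at least $1-nKe^{-s_1\Delta^2/32}$, the average reward of $k^*$ exceeds all the others by at least $\Delta/2\ge1/Q$ in every block. On a deterministic instance this is certain. The rounded averages then form a table with winner $k^*$. Taking $s_1$ large proves (i).

**The lower bound.** Let $a_t$ be the actions of seed 1 when it always observes $1/2$. For any choice of $k^*$, the instance
$$y_k(t)=\tfrac12+\Delta\big(\mathbf 1\{k=k^*\}-\mathbf 1\{a_t=k^*\}\big)\tag{5}$$
has constant gaps $\Delta$ and gives this seed exactly those observations. Choosing a $k^*$ that the seed does not return proves (ii). $\square$

### A.5 Proof of Theorem 3

The number of pulls is $6a^2q\sum_{r\le R}\lambda_r\le12a^2q\lambda_R$. We have $q=O(\ell/\Delta^2)$, $\lambda_{r+1}/\lambda_r=O(\log^3(2/\Delta))$ and $R=O(\log\log(16/\Delta))$, which gives the stated bound.

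Correctness takes four steps. We write $\bar k$ for the suboptimal arm and $\lambda=\lambda_R$.

**Step 1. Controlling the noise.** Consider the rounded block averages of both arms, with winner $k^*$. A marking block can be faulty only if its empirical gap is below $\Delta/2$. This has probability at most $e^{-q\Delta^2/8}\le e^{-24a}$.

For a seed with final label $u$, call a broadcast block $c\in S_u$ *noisy* if
$$\frac1q\sum_{t:\chi_{u,c}(t)=1}\big(y_{k^*}(t)-y_{\bar k}(t)\big)<\frac\Delta4.$$
The sum has $q/2$ terms, each with mean at least $\Delta$. Given the rewards of the marking rounds, the blocks of this seed are thus noisy independently, each with probability at most $e^{-q\Delta^2/16}\le e^{-24a}$.

By (4), round $r$ has at least $\lambda_r$ faulty blocks with probability at most $(6ea^2e^{-24a})^{\lambda_r}\le m^{-20a}$. The same bound holds for a given seed having at least $\lambda$ noisy blocks. With probability at least $1-(R+m)m^{-20a}\ge1-1/m$, none of these events occurs.

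We fix such rewards from now on. Their rounded averages form a table $z$ with winner $k^*$.

**Step 2. Wrong guesses are loud, and few labels are loud.** Let $\pi(v)$ be the number of broadcast blocks $c\in S_v$ in which $\chi_{v,c}$ is loud. Lemma 1(i) gives
$$\pi(v)-\lambda\le\pi_u(v)\le\pi(v)\qquad\text{for }v\ne u.\tag{6}$$
By Parseval's identity, at most $16/\Delta^2\le L$ Walsh functions are loud in any block. Lemma 1(ii) then gives
$$\big|\{v:\pi(v)\ge\lambda\}\big|<N.\tag{7}$$
By (1), a vote is correct if its block is not noisy and its pattern is not loud. A wrong guess requires at least $a\lambda/2=(\ell+2)\lambda$ wrong votes. Hence, for the label $u$ of any seed,
$$\text{a wrong guess implies }\pi(u)\ge(\ell+1)\lambda.\tag{8}$$

**Step 3. Different seeds are misled by different labels.** The marking rounds are $(2\ell+1)$-isolating. Indeed, the other labels and the faulty blocks of the two tables exclude at most $(2\ell+3)\lambda_r<a\lambda_r$ blocks of $S_u$. Since $2^{R+1}-1\ge2\ell+1$, Lemma 2 shows that every chain of length between $1$ and $2\ell+1$ has distinct end labels.

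Suppose that three seeds, with labels $u_1,u_2,u_3$, return $\bar k$. Define $f_j(u_j)=1$ if seed $j$ guesses wrongly and $f_j(u_j)=0$ otherwise, and put $f_j(v)=w_{u_j,\bar k}(v)$ for $v\ne u_j$. Since short chains have distinct ends, $w_{u_j,\bar k}(u_j)=0$. Thus
$$F_j:=\sum_vf_j(v)=\mathrm{score}(u_j,\bar k).$$
The two scores of a seed sum to at least $1$, so $F_j\ge1/2$.

Suppose that $f_j(v)=(3/4)^d$, where $0\le d\le\ell$. Then $v$ ends a chain of length $d$ starting at $u_j$, whose first winner is $\bar k$ if $d\ge1$. Moreover,
$$\pi(v)\ge(\ell+1-d)\lambda,\tag{9}$$
by (8) if $d=0$ and by (6) otherwise.

The supports of $f_2$ and $f_3$ are disjoint. Indeed, if $v$ belonged to both, joining its two chains through $u_2,z,u_3$ would give a chain from $v$ to $v$ of length between $1$ and $2\ell+1$.

**Step 4. Labels that mislead one seed help the others.** Number the three seeds so that $F_1$ is the smallest. Let $j\in\{2,3\}$ and $f_j(v)=(3/4)^d$ with $d<\ell$. Prepending $u_1,z$ to the chain of $v$ shows that $v\in\mathcal N_{d+1}(u_1,k^*)$, and in particular $v\ne u_1$. By (6) and (9), $\pi_{u_1}(v)\ge(\ell-d)\lambda$. Therefore
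$$w_{u_1,k^*}(v)\ge(3/4)^{d+1}=\tfrac34f_j(v).$$
By (9), (7) and (2), the labels with $d=\ell$ contribute at most $N(3/4)^\ell\le1/4$ to $F_2+F_3$. Summing over the two disjoint supports gives
$$\mathrm{score}(u_1,k^*)\ge\tfrac34\big(F_2+F_3-\tfrac14\big)\ge\tfrac32F_1-\tfrac3{16}>F_1,$$
where the last inequality uses $F_1\ge1/2$. So the first seed returns $k^*$, a contradiction. $\square$

### A.6 Proof of Corollary 1

Start with arm 1 as champion. For $k=2,\ldots,K$, in consecutive slots, run ECHO between the champion and arm $k$, and keep the returned arm as champion. All slots use the same seed, with $m\ge3K/\delta$.

For a fixed slot and a fixed pair of arms, the outcome of ECHO is a function of the seed and of the rewards in that slot. It is defined whether or not that pair is actually played. If the pair contains $k^*$, Theorem 3 bounds the probability of a wrong outcome by $3/m$.

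Arm $k^*$ can lose only in slot $k^*$, against one of $k^*-1$ possible champions, or in a later slot $k$, against arm $k$. A union bound over these $K-1$ cases completes the proof. $\square$

### A.7 Proof of Proposition 1

Run every seed with all observations equal to $1/2$. For each $i=0,\ldots,s-1$, some vector of $m$ actions occurs at least $2^{-m}\Lambda^i$ times in the first $\Lambda^i$ steps. There is a set $I$ of at least $2^{-s}m$ seeds whose actions agree in each of these $s$ vectors.

Fix $k^*\in\{1,2\}$. At each time $t\le\Lambda^s$ when all seeds of $I$ play the same arm, give that arm reward $1/2$. Give the other arm reward $0$ or $1$, so that $k^*$ leads by $1/2$. At the other times $t\le\Lambda^s$, give both arms $1/2$. After time $\Lambda^s$, let $k^*$ always lead by $1/2$.

For $i<s$ and $\Lambda^i\le t\le\Lambda^{i+1}$, the cumulative gap is at least $2^{-m-1}\Lambda^i\ge\Delta t$. So Assumption 1 holds. Up to time $\Lambda^s$, the seeds of $I$ observe only $1/2$ under both choices of $k^*$. For one of these choices, at least $|I|/2>\delta m$ of them have not returned $k^*$ by that time. $\square$

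### A.8 Proof of Theorem 4

Let $i^*$ be the first phase with $\epsilon_{i^*}\le\Delta$, so that $i^*\le\log_2(2/\Delta)$. As in A.6, each test is defined for its slot and pair of arms, whether or not it is run.

While $k^*\in A$, at most $3K$ possible tests of a phase involve it. There are at most $K-1$ in the first $K$ slots, $K-1$ in slot $K+k^*$, and $K-1$ in the other slots. Phase $i$ has $m_i\ge15Ki^2/\delta$ seeds. The probability that one of these tests errs in some phase is therefore at most
$$\sum_{i\ge1}\frac{9K}{m_i}\le\frac35\cdot\frac{\pi^2}6\,\delta<\delta.$$
If none errs, $k^*$ is never removed. If phase $i^*$ is reached, $k^*$ becomes champion, remains champion, and removes every other arm. The number of bits read is then at most $\lceil\log_2(15K(i^*)^2/\delta)\rceil$, and the number of pulls is at most
$$\sum_{i\le i^*}2K\psi(\epsilon_i)\epsilon_i^{-2}\log m_i\le\psi(\Delta)K\Delta^{-2}\log(K/\delta).\qquad\square$$

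### A.9 Proof of Proposition 2

Suppose that such an algorithm exists, with $m$ seeds. A *tie* is a vector $\nu\in(1/4,3/4)^n$, viewed as $n$ steps in which both arms pay $\nu_t$. The *state* of a seed consists of its first $n$ actions and of its output, if it has stopped by then.

Let $s$ be the largest number such that, for some $n$, at least $s$ seeds return arm 1 on a set $B$ of ties of positive Lebesgue measure. There are finitely many states, so after shrinking $B$ we may assume that all states are constant on it. Let $I$ be the set of the $s$ seeds that return arm 1, and let $e_j\in\{0,1\}^n$ indicate when seed $j$ plays arm 1.

Translation is continuous in $L^1$. So for all sufficiently small $|\gamma|<1/4$, the set
$$B_\gamma=\{\nu:\ \nu+\gamma e_j\in B\text{ for every }j\}$$
has positive measure. Take $\nu\in B_\gamma$ and the rewards $y_1=\nu+\gamma$, $y_2=\nu$. By induction on time, seed $j$ has the same actions and observations as on the tie $\nu+\gamma e_j$. Its state is therefore the same as on $B$.

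Suppose that $s<(1-\delta)m$, and take $\gamma>0$. Draw $\nu$ uniformly from $B_\gamma$, extend it by independent uniform variables on $(1/4,1/2)$, and keep $y_1=\nu+\gamma$, $y_2=\nu$. On every realization, some seed outside $I$ eventually returns arm 1.

There are countably many choices of a seed, a time and a finite action sequence. Hence there are $j\notin I$, $n'\ge n$ and $e\in\{0,1\}^{n'}$ such that, on a set of prefixes $\nu$ of positive measure, seed $j$ plays $e$ and returns arm 1 by time $n'$. The sequence $e$ extends $e_j$. Translating this set by $\gamma e$ gives a set of ties of positive measure whose first $n$ coordinates lie in $B$. On these ties, all seeds of $I\cup\{j\}$ return arm 1, contradicting the maximality of $s$.

Thus $s\ge(1-\delta)m$. Now take $\gamma<0$ and $\nu\in B_\gamma$, extended by the constant $1/2$. Arm 2 is best, and the algorithm returns arm 1 with probability at least $1-\delta>\delta$, a contradiction. $\square$

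### A.10 Proof of Corollary 2

A phase has at most $2K^2$ possible tests. Call it *good* if none of them errs. This has probability at least $1-6K^2/m$.

Consider a good phase $i$ that starts with $k^*\in A$. The champion's gap never increases, and after slot $k^*$ it is below $\epsilon_i$. Every arm with gap at least $2\epsilon_i$ is then removed, and $k^*$ is kept. If $\epsilon_i\le\Delta$, only $k^*$ remains.

Consequently, if all phases before $i$ are good, every arm played from phase $i$ onwards has gap at most $4\epsilon_i$. The expected regret incurred from the first bad phase onwards is thus at most
$$\sum_{i\ge1}\frac{6K^2}m\,4\epsilon_iT=\frac{24K^2T}m.$$
Before the first bad phase, phase $i$ costs at most $8K\psi(\epsilon_i)\epsilon_i^{-1}\log m$. Summing up to the first phase with $\epsilon_i\le\Delta$ gives the gap-dependent bound.

For the gap-free bound, let $x=\sqrt{K\log m/T}$. If $x>1$, the bound is trivial. Otherwise, before the first bad phase, the phases with $\epsilon_i\ge x$ cost at most $\psi(x)Kx^{-1}\log m$ in total, and the later ones cost at most $4xT$. Since $x\ge1/T$, the bound follows.

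For the converse, use (5) with $\Delta=1/2$, and let $k^*$ be the arm that seed 1 plays least often up to time $T$. This seed has regret at least $T/4$, and every other seed has non-negative regret. $\square$
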